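# How much does the order of the observations matter in multiplier bootstrap MANOVA?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bootstrap tests of Chakraborty and Sakhanenko (2023) attach one multiplier to the $i$-th observation of every group, so their critical values depend on the order in which each group is listed. We determine how far reordering can move them. For a fixed number of Gaussian groups of size $n$, the extreme bootstrap probabilities are, up to an arbitrarily small slack, those of Gaussian couplings in which any $j$ groups share at most $(j-1)\log n$ nats of information. This holds uniformly in the dimension $p$, the covariances and the contrast matrices. A version for bounded data holds under growth conditions. For symmetric contrast classes and Gaussian groups with a common stationary short-range covariance, with $p\to\infty$ and $\log^2p=o(n)$, the probability that some ordering rejects a true null tends to $1-(1-\alpha)^{\exp\kappa}$. Here $\kappa$ is the limit of an explicit multiple of $\log p\,\sqrt{\log n/p}$. With equicorrelated coordinates instead, this probability tends to 1.

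*Keywords:* Bootstrap, MANOVA, Random assignment, Mutual information

## 1. Introduction

Consider $K\ge2$ independent samples. The $k$-th consists of i.i.d. vectors $V_{k,1},\dots,V_{k,n}\in\mathbb R^p$ with mean $\mu_k$ and covariance $\Sigma_k$. Put $d=Kp$ and stack the group averages into $\bar V\in\mathbb R^d$. Given $d\times d$ matrices $A^{(1)},\dots,A^{(L)}$, Chakraborty and Sakhanenko (2023) test $H_0:\mu_1=\dots=\mu_K$ with
$$T_n=F(\sqrt n\,\bar V),\qquad F(x)=\max_{l\le L}\max_{j\le d}[A^{(l)}x]_j .$$
Their bootstrap stacks the $i$-th observations of all groups into one long vector, centers it, and multiplies it by a single $N(0,1)$ variable $e_i$.

Observations with the same index in different groups have no relation to each other, so any other stacking is equally legitimate. Call $\pi=(\pi_1,\dots,\pi_K)$ an *ordering* if each $\pi_k$ is a permutation of $\{1,\dots,n\}$ and $\pi_1$ is the identity. Let $V_i^\pi$ stack $V_{1,\pi_1(i)},\dots,V_{K,\pi_K(i)}$, and define
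$$T_n^{e,\pi}=F\Big(n^{-1/2}\sum_{i=1}^ne_i(V_i^\pi-\bar V)\Big),\qquad Q_\alpha^\pi=\inf\{u:P_e(T_n^{e,\pi}\le u)\ge1-\alpha\},$$
where $P_e$ refers to the i.i.d. multipliers alone. The statistic is the same for all orderings, but the critical value is not. We ask how much it can change, and what becomes of the worst-case size
$$\alpha_n^*=P\big(T_n\ge\min_\pi Q_\alpha^\pi\ \big|\ H_0\big).$$

Data files are often sorted. If $K=2$, $p=1$ and two samples from one normal law are both sorted, the bootstrap variance of their difference tends to 0, and the two-sided test almost always rejects. In high dimension the answer is less clear, since one permutation cannot sort many coordinates at once.

We show that reordering acts like a dependence between the groups with a budget of $\log n$ nats per additional group. For Gaussian data this needs no condition on $p$, $L$, the matrices or the covariances. For short-range covariances and symmetric contrasts it gives the exact limit of $\alpha_n^*$, with a transition at $p\asymp\log n\,(\log\log n)^2$.

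Dependence on the order is an old objection to the paired solution of the Behrens–Fisher problem by Scheffé (1943); see Scheffé (1970). To our knowledge it has not been quantified for high-dimensional bootstrap tests. The approximation theory of Chernozhukov et al. (2017), recently sharpened by Chernozhukov et al. (2026) and Lopes and Masini (2026), treats independent long vectors, and a data-dependent ordering destroys this independence. Mordant and Segers (2021) maximized an additive Gaussian score over pairings, whereas a bootstrap probability is a nonlinear function of the pairing. Dai et al. (2019) found the information threshold $\log n$ for recovering most of a true pairing, and Wang and Hu (2026) studied recovery with several samples. In our problem there is no true pairing.

The main difficulty is uniformity in the dimension. When $d\ge n$ the bootstrap law is singular, and with $L$ unrestricted the usual Gaussian comparison inequalities give nothing. We instead rotate the reordered sample and show that a row is nearly Gaussian given a few other rows. This is a de Finetti argument in the spirit of Diaconis et al. (1992), with an entropy bound replacing the bound on the dimension. It combines a conditioning device (Raghavendra and Tan, 2012; Berta et al., 2023) with the dimension-free stability of Maxwell's characterization of the normal law. The matching lower bound uses the planting method of Achlioptas and Coja-Oghlan (2008).

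Section 2 states the results, Section 3 applies them to particular tests, and Section 4 concludes. The general theorem and all proofs are in the Appendix.

## 2. Main results

### 2.1. Gaussian groups

Let $\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_K)$ and write $G_\Gamma$ for a $N(0,\Gamma)$ vector. For positive definite $\Gamma$, its relative entropy with respect to $N(0,I)$ is
$$D(\Gamma)=\tfrac12\{\operatorname{tr}(\Gamma-I)-\log\det\Gamma\}.$$
For a $d\times d$ matrix $\Gamma$ and nonempty $J\subset\{1,\dots,K\}$, let $\Gamma_J$ be the principal submatrix of the groups in $J$. Define
$$\mathcal G_n=\{\Gamma\succ0:\ D(\Gamma_J)\le(|J|-1)\log n\ \text{ for all }J\}.$$
The singleton constraints force identity diagonal blocks. The others bound the information shared by the groups in $J$. For $K=2$ they say that the canonical correlations satisfy $-\frac12\sum_q\log(1-r_q^2)\le\log n$.

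Given $\varepsilon\in(0,1)$, let $\mathcal G_n^+$ be the set obtained by adding $\varepsilon$ to the right side of every constraint. Also put
$$\mathcal G_n^-=\{(1-\varepsilon)\Gamma+\varepsilon I:\Gamma\in\mathcal G_n\},\qquad T_\Gamma=F(\Sigma^{1/2}G_\Gamma).$$
Let $\chi_n\ge0$ be independent of $T_\Gamma$, with $n\chi_n^2$ chi-squared on $n-1$ degrees of freedom.

**Theorem 1.** *Fix $K\ge2$ and $\varepsilon\in(0,1)$. There is $n_0=n_0(K,\varepsilon)$ with the following property. Let $n\ge n_0$, let the groups be Gaussian, and let $p$, $\mu_k$, $\Sigma_k$, $L$ and $A^{(l)}$ be arbitrary. For each $u\in\mathbb R$, with probability at least $1-e^{-\sqrt n}$,*
$$\sup_{\Gamma\in\mathcal G_n^-}P(\chi_nT_\Gamma\le u)-\varepsilon\ \le\ \max_\pi P_e(T_n^{e,\pi}\le u)\ \le\ \sup_{\Gamma\in\mathcal G_n^+}P(\chi_nT_\Gamma\le u)+\varepsilon .$$
*The same holds with "$>u$" in place of "$\le u$" in all three probabilities.*

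The two versions describe the orderings most and least favorable to rejection. Let $q_\alpha^\pm$ be the infimum, over $\Gamma\in\mathcal G_n^\pm$, of the $(1-\alpha)$-quantile of $\chi_nT_\Gamma$.

**Corollary 1.** *In the setting of Theorem 1, if $\varepsilon<\alpha<1-2\varepsilon$, then with probability at least $1-2e^{-\sqrt n}$,*
$$q^+_{\alpha+2\varepsilon}\le\min_\pi Q_\alpha^\pi\le q^-_{\alpha-\varepsilon}.$$

### 2.2. The worst-case size

Fix $K$ and a unit vector in $\mathbb R^K$ whose entries sum to zero. Let $\mathcal C$ be its orbit under a transitive group of permutations of the $K$ labels. Consider
$$T_n=\max_{c\in\mathcal C}\max_{q\le p}\ \sqrt n\sum_{k=1}^Kc_k[\bar V_k]_q .\tag{1}$$
This is of the form above, with rows repeated if necessary. Put $w_{kk'}=|\mathcal C|^{-1}\sum_{c\in\mathcal C}c_kc_{k'}$ and
$$\beta=\max\Big\{\sum_{k<k'}|w_{kk'}|\sqrt{x_{kk'}}:\ x\ge0,\ \sum_{k<k',\ k,k'\in J}x_{kk'}\le|J|-1\text{ for all }J\Big\}.\tag{2}$$
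The feasible set is the forest polytope of the complete graph on the groups. We have $\beta>0$ because $\sum_{k\ne k'}w_{kk'}=-1$.

**Theorem 2.** *Let $T_n$ be as in (1), and let the groups be Gaussian with common covariance $\Omega$. Fix $\alpha\in(0,1)$, and suppose that $p\to\infty$ and $\log^2p=o(n)$.*

*(a) Let $\Omega_{qq'}=\omega_{q-q'}$ for a fixed autocorrelation sequence with $\sum_{h\in\mathbb Z}|\omega_h|<\infty$, and put $v=\sum_{h\in\mathbb Z}\omega_h^2$. If*
$$\kappa_n:=\beta\log p\,\sqrt{\frac{8v\log n}{p}}\ \to\ \kappa\in[0,\infty],$$
*then $\alpha_n^*\to1-(1-\alpha)^{\exp\kappa}$.*

*(b) If $\Omega=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ with fixed $\rho\in(0,1)$, then $\alpha_n^*\to1$.*

*In both cases the size for the original ordering tends to $\alpha$.*

Thus in case (a), $\alpha_n^*\to\alpha$ if and only if $p/\{\log n\,(\log\log n)^2\}\to\infty$. Intuitively, the budget must be spread over $p$ coordinates, so each variance falls by order $\sqrt{\log n/p}$, and a Gaussian maximum notices changes of order $1/\log p$. In case (b) it is enough to align the common factor, and high dimension gives no protection.

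### 2.3. Non-Gaussian groups

Let $P_k$ be the law of $V_{k,1}-\mu_k$. For $t\ge1$, let $\mathcal S(t)$ be the set of covariance matrices of those couplings $\nu$ of $P_1,\dots,P_K$ whose marginals satisfy
$$\nu_J\le t^{|J|-1}\bigotimes_{k\in J}P_k\quad\text{for all }J.\tag{3}$$

**Theorem 3.** *Suppose $\|V_{k,i}-\mu_k\|_\infty\le B$ and every row of every $A^{(l)}$ has $\ell_1$-norm at most $s$. Let $n\ge3$, $1\le t\le n$, $\eta>0$ and $u\in\mathbb R$. Then the expected distance from $\max_\pi P_e(T_n^{e,\pi}\le u)$ to the interval*
$$\Big[\sup_{\Xi\in\mathcal S(t)}P(F(G_\Xi)\le u-\eta),\ \sup_{\Xi\in\mathcal S(n)}P(F(G_\Xi)\le u+\eta)\Big]$$
*is at most*
$$\frac{Cs^2B^2\log(Ld)}{\eta^2}\bigg\{\Big(\frac{K\log d\log n}{n}\Big)^{1/4}+\Big(\frac{K^2t\log n}{n}\Big)^{1/2}\bigg\},$$
*where $C$ is an absolute constant.*

Here $K$ may grow. If $K$, $s$, $B$, $\log(Ld)$ and $1/\eta$ are all $n^{o(1)}$, the bound tends to 0 for some $t=n^{1-o(1)}$. The budget per additional group is then again $(1+o(1))\log n$.

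## 3. Connection with other tests

### 3.1. Pairwise comparisons

For all pairwise differences, $\mathcal C$ is the orbit of $(1,-1,0,\dots,0)/\sqrt2$ under all permutations. Then $w_{kk'}=-1/\{K(K-1)\}$, the maximum in (2) is attained at $x\equiv2/K$, and
$$\kappa_n=2\log p\,\sqrt{\frac{v\log n}{Kp}}.$$
For $K=2$ this is the statistic of Xue and Yao (2020), and Lin et al. (2021) use a partially standardized version for general $K$. Those authors bootstrap the groups independently, so their critical values do not depend on the ordering. Theorem 2 describes what changes when the multipliers are shared.

The constraints for proper subsets $J$ are needed. If $K=4$ and only the pairs $\{1,2\}$ and $\{3,4\}$ are compared, then the binding constraints are $x_{12}\le1$ and $x_{34}\le1$, and $\beta=1/2$.

### 3.2. The four-group test of Chakraborty and Sakhanenko (2023)

Up to scale, their statistic $T_n^{(1)}$ with equal group sizes uses the cyclic shifts of $(2,-1,0,-1)/\sqrt6$. Here $w_{kk'}=-1/6$ for adjacent groups and $1/12$ for opposite ones. By the Cauchy–Schwarz inequality, the feasible choice $x=2/3$ and $x=1/6$, respectively, is optimal, so $\beta=\sqrt{3/8}$.

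Three of the four covariance models used for this test in their simulations are equicorrelated, and Theorem 2(b) applies to the Gaussian versions. The fourth has $\omega_h=0.6^{|h|}$, so $v=17/8$ and $\kappa_n=\log p\,\sqrt{51\log n/(8p)}$. At $n=100$ and $p=1000$ this is about $1.2$, and the limiting formula turns $\alpha=0.05$ into about $0.15$. We have no finite-sample error bound for the formula, so this figure is only indicative.

## 4. Discussion and conclusion

Our results do not conflict with validity for an ordering chosen independently of the data. They measure what is lost when the ordering may depend on the data. The loss is easy to avoid: independent multipliers $e_{k,i}$ for the different groups make the critical value the same for all orderings.

We have treated equal group sizes and i.i.d. observations within groups, and $K$ is fixed in the Gaussian results. Theorems 1 and 3 give two-sided bounds with a small slack. The bounds of Theorem 1 determine the limit of $\alpha_n^*$ in the settings of Theorem 2, but we do not claim that they do so for every class of matrices.

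## Appendix A. Notation and the main theoretical result

Write $\gamma_\Gamma=N(0,\Gamma)$, and let $\gamma$ be the standard normal law in any dimension. We use $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation, and $h$ for the $L_2$ distance between square roots of densities, so that $h^2\le\mathrm{KL}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

Let $\theta$ be uniform on the unit sphere of $\mathbf 1^\perp\subset\mathbb R^n$. For an $n\times d$ matrix $W$ and Borel $f:\mathbb R^d\to[0,1]$, put
$$M_f(W)=E_\theta f(W^T\theta).$$
Let $Z=(Z_1,\dots,Z_K)$ be a standard Gaussian $n\times d$ matrix with $n\times p$ blocks. Let $Z^\pi$ be obtained by permuting the rows of each $Z_k$ by $\pi_k$.

**Theorem 4.** *For $n\ge n_0(K,\varepsilon)$, every $p$ and every such $f$, with probability at least $1-e^{-\sqrt n}$,*
$$\sup_{\mathcal G_n^-}\gamma_\Gamma(f)-\varepsilon\le\max_\pi M_f(Z^\pi)\le\sup_{\mathcal G_n^+}\gamma_\Gamma(f)+\varepsilon .$$

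To deduce Theorem 1, write $V_{k,i}=\mu_k+\Sigma_k^{1/2}Z_{k,i}$ and $e-\bar e\mathbf 1=\sqrt n\chi_n\theta$. The bootstrap vector is then $\chi_n\Sigma^{1/2}(Z^\pi)^T\theta$. Take $f(x)=P(\chi_nF(\Sigma^{1/2}x)\le u)$, or one minus this function. Corollary 1 follows by letting $u\uparrow q^+_{\alpha+2\varepsilon}$ and $u\downarrow q^-_{\alpha-\varepsilon}$.

## Appendix B. Proofs

We start with three elementary facts. Since $\lambda-1-\log\lambda\ge(\lambda-1)^2/\{2(1\vee\lambda)\}$,
$$\|\Gamma-I\|_F^2\le4(1\vee\|\Gamma\|)D(\Gamma),\qquad\text{and hence}\qquad\|\Gamma-I\|_F\le4D(\Gamma)+1.\tag{4}$$
If $\lambda_j$ are the eigenvalues of $\Gamma$ and $\xi_j$ are i.i.d. $N(0,1)$, then under $\gamma_\Gamma$,
$$\log\frac{d\gamma_\Gamma}{d\gamma}\ \overset{d}{=}\ D(\Gamma)+\frac12\sum_j(\lambda_j-1)(\xi_j^2-1).\tag{5}$$
Finally, put $N=n-1$, and let the rows of the $N\times n$ matrix $O$ be a uniformly random orthonormal basis of $\mathbf 1^\perp$. Then $M_f(W)$ is the mean over $O$ of the average of $f$ over the rows of $OW$. If $W$ has i.i.d. $\gamma_\Gamma$ rows, so does $OW$ for each fixed $O$. Jensen's inequality and Hoeffding's lemma then give
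$$P\big(\pm\{M_f(W)-\gamma_\Gamma(f)\}>x\big)\le e^{-2Nx^2}.\tag{6}$$

The first lemma is the classical counterpart of robustness results for Gaussianity tests of quantum states. These are due locally to Girardi et al. (2025), and globally to Yaghubi Rad et al. (2026) and Briët et al. (2026). We claim no novelty for it, and include a short proof of the form we need.

**Lemma 1.** *Let $\nu$ have a Lebesgue density on $\mathbb R^d$, and let $U(x,y)=(x+y,\,y-x)/\sqrt2$. Put $\eta=h(\nu\otimes\nu,U_\#(\nu\otimes\nu))$. Then $\mathrm{TV}(\nu,\gamma_\Gamma)\le10\eta$ for some $\Gamma\succ0$.*

**Proof.** Let $a=\max_\Gamma\int\sqrt{d\nu\,d\gamma_\Gamma}$ and $\delta(\nu)=\sqrt{1-a^2}$. The maximum is attained, because the square root of the Gaussian density tends weakly to 0 in $L_2$ when an eigenvalue tends to 0 or $\infty$. At a maximizer, $\mathrm{TV}\le\delta(\nu)$. A linear change of variables makes the maximizer $I$.

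Write $\sqrt{d\nu/d\gamma}=a+r$, and let $r_j$, $j\ge1$, be the Hermite components of $r$ in $L_2(\gamma)$. Then $\|r\|_2=\delta(\nu)$, and the first-order condition in $\Gamma$ gives $r_2=0$. With $(x',y')=U(x,y)$,
$$\|r(x)+r(y)-r(x')-r(y')\|_2^2=\sum_{j\ne2}\big\{4-2(3+(-1)^j)2^{-j/2}\big\}\|r_j\|_2^2\ge\delta(\nu)^2 .$$
Expanding the products in the definition of $\eta$ gives $\eta\ge a\delta(\nu)-2\delta(\nu)^2$. So $\delta(\nu)\le1/5$ implies $\delta(\nu)\le2\eta$.

We may assume $\eta<1/10$. Let $\nu_t$ be the law of $\sqrt{1-t}X+\sqrt tG$, with independent $X\sim\nu$ and $G\sim\gamma$. On pairs this smoothing commutes with $U$, so by data processing the value of $\eta$ for $\nu_t$ is at most that for $\nu$. Thus the continuous function $t\mapsto\delta(\nu_t)$ on $[0,1]$ avoids $(2\eta,1/5]$. It vanishes at $t=1$, so $\delta(\nu)\le2\eta$. □

The second lemma says that dependence within the budget is almost hidden by shuffling. Let $\nu$ be a coupling of $P_1,\dots,P_K$ with density $g$ and finite relative entropy with respect to $\bigotimes_kP_k$. Let $g_J$ be its marginal densities. In the *planted model*, an ordering $\sigma$ is drawn uniformly, and given $\sigma$ the vectors $V_1^\sigma,\dots,V_n^\sigma$ are i.i.d. with law $\nu$. The resulting law $\mathbb Q$ of the data has density
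$$\mathcal L(V)=(n!)^{1-K}\sum_\pi\prod_{i}g(V_i^\pi)$$
with respect to the law $\mathbb P$ of independent groups.

**Lemma 2.** *For $n\ge3$, $t\ge1$ and $\mathcal B=\{g_J\le t^{|J|-1}\text{ for all }J\}$,*
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le1+K^2t\log n+n\int_{\mathcal B^c}\log(ng)\,d\nu .$$

**Proof.** We expose the ordering one step at a time, as in Radhakrishnan (1997). Put $\tilde g=g1_{\mathcal B}+1/n$. For $i=n,\dots,1$, match $V_{1,i}$ with one unused observation from each other group, with probability proportional to $\tilde g$. This procedure returns $\sigma$ with probability
$$(n!)^{1-K}\prod_i\tilde g(V_i^\sigma)/R_i,$$
where $R_i$ is the average of $\tilde g$ over the $i^{K-1}$ available choices. The posterior probability of $\sigma$ is $(n!)^{1-K}\prod_ig(V_i^\sigma)/\mathcal L$, and its expected logarithm is at least as large. Hence
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=E\log\mathcal L\le n\int\log(g/\tilde g)\,d\nu+\sum_i\log ER_i .$$
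The integrand is at most 0 on $\mathcal B$ and equals $\log(ng)$ elsewhere.

Each choice at step $i$ defines a partition $\mathcal P$ of the groups, according to which observations come from the same planted vector. At most $i^{|\mathcal P|-1}$ choices give $\mathcal P$. Each such vector has density $\prod_{J\in\mathcal P}g_J$, which is at most $t^{K-|\mathcal P|}$ on $\mathcal B$. Therefore
$$ER_i\le\frac1n+\sum_{\mathcal P}(t/i)^{K-|\mathcal P|}\le\frac1n+\prod_{k<K}(1+kt/i)\le\exp\Big(\frac1n+\frac{K^2t}{2i}\Big).$$
Take logarithms and sum over $i$. □

**Proof of Theorem 4.** Constants and $o(1)$ terms in this proof depend only on $K$ and $\varepsilon$.

*Step 1: a bad event gives a rotation-invariant matrix of small entropy.* Let $m^+=\sup_{\mathcal G_n^+}\gamma_\Gamma(f)$ and $\mathcal E=\{\max_\pi M_f(Z^\pi)>m^++\varepsilon\}$. Suppose, for a contradiction, that $P(\mathcal E)>e^{-\varepsilon n/8}$. Condition on $\mathcal E$, let $\hat\pi$ be a maximizer, and set $Y=OZ^{\hat\pi}$ with $O$ independent of $Z$. The law of $Y$ is invariant under left multiplication by orthogonal matrices. Its rows $y_1,\dots,y_N$ satisfy $Ef(y_1)>m^++\varepsilon$.

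Let $Y_J$ consist of the columns of the groups in $J$. A permutation of rows common to these groups can be absorbed into $O$. This leaves $(n!)^{|J|-1}$ possible orderings, and each fixed one produces a standard Gaussian matrix. By a union bound, the density of $Y_J$ with respect to $\gamma$ is at most
$$(n!)^{|J|-1}/P(\mathcal E)\le e^{N\Lambda_J},\qquad\Lambda_J=(|J|-1)\log n+\varepsilon/4\le\Lambda:=K\log n.\tag{7}$$

*Step 2: conditioning on a few rows.* Let $D_j$ be the relative entropy of $y_{\le j}=(y_1,\dots,y_j)$ with respect to $\gamma$, with $D_0=0$, and let $d_j=D_{j+1}-D_j\ge0$. By exchangeability,
$$d_{j+1}-d_j=I(y_{j+1};y_{j+2}\mid y_{\le j})\ge0,$$
where $I$ denotes mutual information. By (7), $d_j\le N\Lambda/(N-j)$. Hence some integer $0\le r<n^{1/3}$ satisfies
$$I(y_{r+1};y_{r+2}\mid y_{\le r})\le2\Lambda n^{-1/3}.$$
Put $N'=N-\lceil2n^{2/3}\rceil$ and $Y'=(y_{r+1},\dots,y_{r+N'})$. Then
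$$I(y_{\le r};Y')=D_{r+N'}-D_{N'}-D_r\le r\,d_{r+N'}\le\Lambda n^{2/3}.$$

Let $\nu$, $\nu_2$ and $\nu'$ be the conditional laws of $y_{r+1}$, $(y_{r+1},y_{r+2})$ and $Y'$ given $y_{\le r}$. By Markov's inequality, with probability $1-o(1)$,
$$\mathrm{KL}(\nu_2\|\nu\otimes\nu)\le n^{-1/4},\qquad\mathrm{KL}(\nu'\|\mathrm{Law}\,Y')\le n^{3/4}.$$
Almost surely, $\nu_2$ is $U$-invariant and every row under $\nu'$ has law $\nu$. Since $E\nu(f)>m^++\varepsilon$, we can fix a value of $y_{\le r}$ with all these properties and with $\nu(f)>m^++\varepsilon/2$.

Superadditivity of relative entropy, data processing and (7) give
$$N'\,\mathrm{KL}(\nu_J\|\gamma)\le\mathrm{KL}(\nu'_J\|\gamma)\le n^{3/4}+N\Lambda_J .$$
Thus $\mathrm{KL}(\nu_J\|\gamma)\le\Lambda_J+o(1)$ for all $J$. By invariance of $\nu_2$ and the triangle inequality, Lemma 1 applies with $\eta\le2n^{-1/8}$. So there is $\Gamma$ with $\mathrm{TV}(\nu,\gamma_\Gamma)\le\delta:=20n^{-1/8}$.

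*Step 3: $\Gamma$ obeys the budget.* Fix $J$, and put $D=D(\Gamma_J)$ and $\phi=\max\{\log(d\gamma_{\Gamma_J}/d\gamma),\log\delta\}$. Then $\gamma(e^\phi)\le1+\delta$. By (4) and (5), the nonnegative function $\phi-\log\delta$ has $L_2(\gamma_{\Gamma_J})$-norm at most $4D+1+\log(1/\delta)$. The Donsker–Varadhan inequality, a maximal coupling and the Cauchy–Schwarz inequality yield
$$\mathrm{KL}(\nu_J\|\gamma)\ge\nu_J(\phi)-\delta\ge D-\sqrt\delta\,\{4D+1+\log(1/\delta)\}-\delta .$$
Since $\sqrt\delta\log n\to0$, we get $D\le\Lambda_J+o(1)$. So $\Gamma\in\mathcal G_n^+$ for large $n$, while $\gamma_\Gamma(f)>m^++\varepsilon/2-\delta>m^+$. This contradiction proves $P(\mathcal E)\le e^{-\varepsilon n/8}$.

*Step 4: planting.* For the lower bound, fix $\Gamma\in\mathcal G_n^-$ with $\gamma_\Gamma(f)$ within $\varepsilon/2$ of the supremum. Its diagonal blocks are identities and $\varepsilon I\preceq\Gamma\preceq KI$. By convexity, $D(\Gamma_J)\le(1-\varepsilon)(|J|-1)\log n$, and by (4), $\|\Gamma-I\|_F^2\le4K^2\log n$.

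Apply Lemma 2 with $\nu=\gamma_\Gamma$ and $t=n^{1-\varepsilon/2}$. By (5) and Bernstein's inequality, $\nu(\mathcal B^c)\le2^Kn^{-c_1}$ with $c_1>0$. Also, $\log(ng)$ has $L_2(\nu)$-norm $O(\log n)$. So for large $n$ and some $c\in(0,1/2]$,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le n^{1-c}.$$

*Step 5: the likelihood ratio is rarely small.* Let $\mathcal E'=\{\log\mathcal L<-\varepsilon^2n/4\}$, and suppose $\mathbb P(\mathcal E')>e^{-2\sqrt n}$. Talagrand's (1996) inequality states that the squared quadratic Wasserstein distance to a standard Gaussian law is at most twice the relative entropy. Applied twice, it gives a coupling of $X\sim\mathbb P(\cdot\mid\mathcal E')$ and $X'\sim\mathbb Q$ with $E\|X-X'\|_F^2\le Cn^{1-c}$.

Up to an additive constant, $\log g(x)=\frac12x^T\Theta x$ with $\Theta=I-\Gamma^{-1}$. Here $\|\Theta\|\le C$ and $\|\Theta\|_F^2\le C\log n$. Let $\Theta_k$ be the $k$-th block row of $\Theta$. Comparing the terms of $\mathcal L$ ordering by ordering,
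$$|\log\mathcal L(X)-\log\mathcal L(X')|\le\|X-X'\|_F\sum_k\|X'_k\Theta_k\|_F+\tfrac12\|\Theta\|\,\|X-X'\|_F^2 .$$
Each block $X'_k$ is standard Gaussian, so $E\|X'_k\Theta_k\|_F^2\le Cn\log n$. The right side therefore has mean $o(n)$. But $E\log\mathcal L(X')=\mathrm{KL}(\mathbb Q\|\mathbb P)\ge0$, while $\log\mathcal L(X)<-\varepsilon^2n/4$. So $\mathbb P(\mathcal E')\le e^{-2\sqrt n}$ for large $n$.

Finally, let $\mathcal E''=\{\max_\pi M_f(Z^\pi)<\gamma_\Gamma(f)-\varepsilon/2\}$. Applying (6) to the planted ordering gives $\mathbb Q(\mathcal E'')\le e^{-N\varepsilon^2/2}$. Hence
$$\mathbb P(\mathcal E'')\le e^{-2\sqrt n}+e^{\varepsilon^2n/4-N\varepsilon^2/2}.$$
Together with Step 3, this proves the theorem. □

For Theorem 2 we use a standard estimate in the style of Berman (1964). Let $\bar\Phi=1-\Phi$ be the normal tail.

**Lemma 3.** *Let $m\to\infty$. Let $\xi_j$ be at most $m$ jointly Gaussian standard variables whose correlations satisfy $r_{ij}\le1-c$ for $i\ne j$ and $\sum_jr_{ij}^2\le C$, with $c\in(0,1)$ and $C$ fixed. If $u_j=(1+o(1))\sqrt{2\log m}$ uniformly, then*
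$$P(\xi_j\le u_j\text{ for all }j)=\exp\Big\{-\sum_j\bar\Phi(u_j)\Big\}+o(1).$$

**Proof.** Let $\varphi_2$ be the bivariate normal density. By Gaussian interpolation, the probability differs from $\prod_j\Phi(u_j)$ by at most
$$\sum_{i<j}|r_{ij}|\int_0^1\varphi_2(u_i,u_j;tr_{ij})\,dt\le\sum_{i<j}|r_{ij}|\exp\Big\{-\frac{(u_i+u_j)^2}{4(1+r_{ij}^+)}\Big\}.$$
The $O(m)$ pairs with $r_{ij}>1/4$ contribute at most $m^{1-2/(2-c)+o(1)}$. The others contribute at most $m^{3/2-8/5+o(1)}$. □

**Proof of Theorem 2.** *Part (a), $\kappa<\infty$.* There are $m=|\mathcal C|p$ contrasts, indexed by $j=(c,q)$, and $\log n=O(m/\log^2m)$. Let $\Psi$ be the matrix whose $j$-th row is the Kronecker product of $c$ with the $q$-th column of $\Omega^{1/2}$. Then $T_\Gamma=\max_j[\Psi G_\Gamma]_j$.

The matrix $\Psi\Psi^T$ has entries $(c^Tc')\omega_{q-q'}$ and bounded norm. Its off-diagonal entries are bounded above by a constant less than 1, since summability implies $\sup_{h\ne0}|\omega_h|<1$. Define $u_\tau$ by $m\bar\Phi(u_\tau)=\tau$. Lemma 3 gives $P(T_n\le u_\tau\mid H_0)\to e^{-\tau}$ for each $\tau>0$. Uniformly in $|z|\le(\log m)^{-3/4}$,
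$$m\bar\Phi(u_\tau/\sqrt{1+z})=\tau\exp\{z\log m+o(1)\}.\tag{8}$$

Take any sequence $\Gamma=I+\Delta\in\mathcal G_n^+$. By (4), the diagonal blocks satisfy $\|\Delta_{kk}\|_F\le5$. Hence $\|\Gamma\|\le6K$ and $\|\Delta\|_F^2\le C\log n$. So $H=\Psi\Delta\Psi^T$ has $\|H\|_F^2\le Cm/\log^2m$.

Discard the indices $j$ with $\sum_{j'}H_{jj'}^2>(\log m)^{-3/2}$. There are $O(m/\sqrt{\log m})$ of them, and by the Cauchy–Schwarz inequality they contribute $o(m/\log m)$ to $\operatorname{tr}H$. Lemma 3 applies to the remaining contrasts after standardization. With (8) and Jensen's inequality, it gives
$$P(T_\Gamma\le u_\tau)\le\exp\Big\{-\tau\exp\Big(\frac{\log m}{m}\operatorname{tr}H\Big)\Big\}+o(1).\tag{9}$$

Put $\Omega_0=\Omega/\|\Omega\|_F$, and note that $\|\Omega\|_F^2\sim vp$. Define a symmetric $K\times K$ matrix $b$ by $b_{kk}=0$ and $b_{kk'}=\operatorname{tr}(\Omega_0\Delta_{kk'})$. Then
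$$\frac1m\operatorname{tr}H=\frac{2\|\Omega\|_F}{p}\sum_{k<k'}w_{kk'}b_{kk'}+O(p^{-1/2}).$$
The matrix $S=b\otimes\Omega_0$ has zero diagonal blocks and $\|S\|=O(1/\log m)$. The Donsker–Varadhan inequality with the test function $\frac12x^TS_Jx$ gives
$$D(\Gamma_J)\ge\tfrac12\operatorname{tr}(S_J\Gamma_J)+\tfrac12\log\det(I-S_J)=\big(\tfrac12+o(1)\big)\sum_{k<k',\ k,k'\in J}b_{kk'}^2 .$$
So $x_{kk'}=(1-o(1))b_{kk'}^2/(2\log n)$ is feasible in (2), and $(\log m/m)\operatorname{tr}H\ge-\kappa-o(1)$. By (9),
$$\limsup_n\ \sup_{\mathcal G_n^+}P(T_\Gamma\le u_\tau)\le\exp(-\tau e^{-\kappa}).\tag{10}$$

For the other direction, concavity lets us choose a maximizer $x$ in (2) that is invariant under the permutation group. Now put
$$b_{kk'}=-(1-\varepsilon)\operatorname{sign}(w_{kk'})\sqrt{2x_{kk'}\log n},\qquad b_{kk}=0,\qquad S=b\otimes\Omega_0 .$$
Again $\|S\|=O(1/\log m)$, so $D(I+S_J)=(\frac14+o(1))\|S_J\|_F^2$. Thus $I+S\in\mathcal G_n$ for large $n$, and $\Gamma=I+(1-\varepsilon)S\in\mathcal G_n^-$.

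For this $\Gamma$ we have $\|H\|=O(1/\log m)$, so no index is discarded, and
$$H_{jj}=(1-\varepsilon)(c^Tbc)\,(\Omega^2)_{qq}/\|\Omega\|_F .$$
By invariance, $c^Tbc$ is constant on $\mathcal C$, so it equals its average $-(1-\varepsilon)\beta\sqrt{8\log n}$. Also, $(\Omega^2)_{qq}=v-o(1)$ for all but $o(p)$ values of $q$. Hence $H_{jj}\le0$ for all $j$, and $H_{jj}\log m=-(1-\varepsilon)^2\kappa+o(1)$ for all but $o(m)$ of them. Lemma 3 and (8) give
$$P(T_\Gamma\le u_\tau)\to\exp\big(-\tau e^{-(1-\varepsilon)^2\kappa}\big).\tag{11}$$

Since $\chi_n=1+o_P(1/\log m)$, (8) shows that $u_\tau/\chi_n$ lies between $u_{\tau''}$ and $u_{\tau'}$ with probability tending to 1, for any fixed $\tau'<\tau<\tau''$. So (10) and (11) also hold for $\chi_nT_\Gamma$. As $\varepsilon$ is arbitrary, Theorem 1 yields
$$\max_\pi P_e(T_n^{e,\pi}\le u_\tau)\to\exp(-\tau e^{-\kappa})\quad\text{in probability}.$$
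Put $\tau_*=-e^\kappa\log(1-\alpha)$. For $\tau'<\tau_*<\tau''$ we get $u_{\tau''}<\min_\pi Q_\alpha^\pi\le u_{\tau'}$ with probability tending to 1. Thus $\alpha_n^*\to1-e^{-\tau_*}$, as claimed.

*Part (a), $\kappa=\infty$.* For an orthogonal projection $\Pi$ on $\mathbb R^p$ and $0\le\vartheta<1$, put
$$\Gamma^\vartheta=I+\vartheta(\mathbf 1\mathbf 1^T-I_K)\otimes\Pi .$$
Because the contrasts sum to zero, $T_{\Gamma^\vartheta}$ has the null law of $T_n$ with $\Omega$ replaced by $\Omega-\vartheta\Omega^{1/2}\Pi\Omega^{1/2}$.

Take $\Pi=I$ and $\vartheta=\min(1/2,K^{-1}\sqrt{\log n/p})$. Then $D(\Gamma^\vartheta_J)\le p|J|(|J|-1)\vartheta^2/2$, so $\Gamma^\vartheta\in\mathcal G_n$ and $\Gamma=\Gamma^{(1-\varepsilon)\vartheta}\in\mathcal G_n^-$. Since $\vartheta\log p\to\infty$, we have $P(\chi_nT_\Gamma\le u_\tau)\to1$ for every $\tau$. Theorem 1 with $\varepsilon<\alpha$ gives $\liminf\alpha_n^*\ge1-e^{-\tau}$. Let $\tau\to\infty$.

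*Part (b).* Take $\Pi=\mathbf 1\mathbf 1^T/p$ and fix $\vartheta<1$. As $\Pi$ has rank one, $\Gamma^\vartheta\in\mathcal G_n^-$ for large $n$ whenever $\varepsilon<1-\vartheta$. The modified covariance is $(1-\rho)I+\rho'\mathbf 1\mathbf 1^T$ with $\rho'\to(1-\vartheta)\rho$. Splitting off the common factor shows that
$$\chi_nT_{\Gamma^\vartheta}-\sqrt{2(1-\rho)\log p}\ \Rightarrow\ \sqrt{(1-\vartheta)\rho}\;\zeta^*,\qquad\zeta^*=\max_{c\in\mathcal C}c^T\zeta,\quad\zeta\sim N(0,I_K).$$
Under $H_0$ the same holds for $T_n$ with $\vartheta=0$. Given $z>0$, take $\vartheta$ close to 1 and $\varepsilon$ small. Theorem 1 gives $\min_\pi Q_\alpha^\pi\le\sqrt{2(1-\rho)\log p}+z$ with probability tending to 1. Hence $\liminf\alpha_n^*\ge P(\sqrt\rho\,\zeta^*>z)$. Transitivity gives $\sum_{c\in\mathcal C}c=0$, so $\zeta^*>0$ almost surely. Let $z\downarrow0$.

*The original ordering.* By (6) with $\Gamma=I$, the bootstrap distribution function at any deterministic $u=u_n$ is $P(\chi_nT_I\le u)+o_P(1)$. In both parts, $\chi_nT_I$ and the null $T_n$ have the same continuous limit law after a common normalization. So the size tends to $\alpha$. □

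**Proof of Theorem 3.** Take $B=1$ and $\mu_k=0$ without loss of generality, and let $\|\cdot\|_\infty$ be the largest absolute entry of a matrix. The bootstrap covariance differs from $\tilde\Sigma^\pi=n^{-1}\sum_iV_i^\pi(V_i^\pi)^T$ by $\|\bar V\|_\infty^2$, whose mean is at most $\min(1,C\log d/n)$.

Theorem 1 of Chernozhukov et al. (2015) concerns two centered Gaussian vectors whose covariances differ entrywise by at most $\Delta$. It states that their means of $\phi(\lambda^{-1}\log\sum_je^{\lambda x_j})$ differ by at most $(\|\phi''\|_\infty/2+\lambda\|\phi'\|_\infty)\Delta$. Taking $\lambda=2\log(Ld)/\eta$ and a smooth step $\phi$ of width $\eta/2$ gives
$$P(F(G_\Xi)\le u)\le P(F(G_{\Xi'})\le u+\eta)+Cs^2\eta^{-2}\log(Ld)\,\|\Xi-\Xi'\|_\infty .$$
All matrices involved have entries in $[-1,1]$, so we may assume $K\log d\log n\le n$. It then suffices to prove
$$E\max_\pi\operatorname{dist}_\infty(\tilde\Sigma^\pi,\mathcal S(n))\le C(K\log d\log n/n)^{1/4}\tag{12}$$
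and, for each $\Xi\in\mathcal S(t)$,
$$E\min_\pi\|\tilde\Sigma^\pi-\Xi\|_\infty\le C\{(\log d+K^2t\log n)/n\}^{1/2}.\tag{13}$$

Replacing the $i$-th observation in all groups changes each entry of each $\tilde\Sigma^\pi$ by at most $4/n$. So by the bounded differences inequality, the minimum in (13) is sub-Gaussian under $\mathbb P$ with variance proxy $4/n$. Under the planted law $\mathbb Q$ of a coupling that satisfies (3) and has covariance $\Xi$, its mean is at most $C\sqrt{\log d/n}$. The two means differ by at most $\sqrt{8\,\mathrm{KL}(\mathbb Q\|\mathbb P)/n}$. Lemma 2, with $\nu(\mathcal B^c)=0$, proves (13).

For (12), let $H$ range over $d\times d$ matrices with $\sum|H_{jj'}|\le1$. Put
$$\psi(H)=\max_\pi\langle H,\tilde\Sigma^\pi\rangle,\qquad\psi_0(H)=\sup_{\Xi\in\mathcal S(n)}\langle H,\Xi\rangle .$$
Since $\mathcal S(n)$ is convex, the maximum in (12) equals $\sup_H\{\psi(H)-\psi_0(H)\}$. For any data-dependent $\pi$ and an independent uniform index $i$, the law of $V_i^\pi$ satisfies (3) with $t=n$, by a union bound over $n^{|J|}$ index tuples. Hence $E\psi(H)\le\psi_0(H)$.

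Now use Maurey's empirical method (Pisier, 1981). Let $H'$ be the average of $r$ i.i.d. random matrices with mean $H$, each zero or a signed matrix unit, and write $E'$ for the mean over $H'$. By convexity, $E'\psi(H')\ge\psi(H)$. For $x\in[-1,1]^d$, the variable $x^T(H'-H)x$ is sub-Gaussian with proxy $1/r$. Every admissible coupling has density at most $n^K$, so for $\lambda>0$,
$$E'\psi_0(H')-\psi_0(H)\le\frac1\lambda E'\log\Big(n^K\int e^{\lambda x^T(H'-H)x}\,d\textstyle\bigotimes_kP_k\Big)\le\frac{K\log n}{\lambda}+\frac{\lambda}{2r}.$$
There are at most $(2d^2+1)^r$ values of $H'$, and each $\psi(H')$ is sub-Gaussian with proxy $4/n$. Optimizing over $\lambda$ gives
$$E\sup_H\{\psi(H)-\psi_0(H)\}\le C\sqrt{r\log d/n}+\sqrt{2K\log n/r}.$$
The choice $r=\lceil\sqrt{Kn\log n/\log d}\,\rceil$ proves (12). □
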